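# The Sharp Threshold for Estimating the Number of Latent Classes from Ordinal Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class models sort the respondents to a questionnaire into unobserved types, whose number $K$ must be estimated. We determine, with the exact constant, how far apart the classes must be for this to be possible. Suppose that $N$ subjects answer $J$ items on the scale $\{0,\dots,M\}$, that every class has at least $n$ members, and that the expected response vectors of distinct classes are at distance at least $\Delta$. When $N/n\to\infty$, $n\gg\log^2N$ and $J\gg n\log^2(N/n)$, the threshold is
$$\Delta^2=M\sqrt{J\log(N/n)/n}.$$
Above it, a sequential test returns $K$ exactly with probability tending to one, whatever the class sizes and the arrangement of the classes. Below it, the worst-case success probability of every estimator tends to zero. The consistency theorem also covers all other values of $J$ and bounded $K$, and it does not assume that the class labels can be recovered.

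**Keywords:** ordinal categorical data; latent class model; number of latent classes; sequential testing; sharp threshold

## 1. Introduction

Surveys and assessments record answers on an ordered scale $0,\dots,M$. The answers of $N$ subjects to $J$ items form a matrix $R$. The latent class model [9] explains this matrix by $K$ hidden classes, within each of which the answers are independent. Most methods for fitting the model take $K$ as an input.

Qing [15] estimates $K$ by sequential goodness-of-fit tests, following work on networks [10, 11]. The statistic is the largest singular value of a normalized residual matrix. The consistency result [15, Theorem 3] needs balanced classes, response probabilities bounded away from 0 and 1, the growth conditions $K^3\lesssim J$ and $JK\log(JK)=o(N)$, and a classifier that recovers every label. It also needs any two classes to differ on a fixed fraction of the items, so that the smallest squared distance $\Delta^2$ between classes has order $J$. Lyu and Gu [13] count the large singular values of $R$. For balanced classes, the $K$-th singular value of $\mathbb ER$ reaches the noise level only if $\Delta^2\gtrsim K(1+J/N)$.

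More is known for Gaussian mixtures with covariance $\sigma^2I$. For known $K$ and balanced clusters, Even, Giraud and Verzelen [7] show that nontrivial clustering becomes possible at $\Delta^2/\sigma^2\asymp\log K+\sqrt{JK\log K/N}$, up to unspecified constants. For random Gaussian centres and large $K$, Lesieur et al. [12] predicted the value $4\sqrt{JK\log K/N}$ by methods of statistical physics. Banks et al. [3] located the threshold for distinguishing such a mixture from pure noise to within a factor $\sqrt2$. These results do not give the exact number of clusters. Gassiat and Naulet [8] obtain minimax rates for that number in the different regime $\sqrt K\Delta\le\sigma$, and Rush et al. [17] study the computational cost of counting communities.

Our contributions are the following.

- We construct a sequential test that is consistent for all models whose classes have at least $n\ge2\log^2N$ members and satisfy
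$$\Delta^2\ge cM\sqrt{\frac{J\log(N/n)}{n}}+\omega\Big(\log\frac{eN}{n}+\sqrt{\frac Jn}\Big).\tag{1}$$
Here $c>1$ is any constant and $\omega\to\infty$ arbitrarily slowly. Nothing else is assumed about the model.
- We prove that the constant in the leading term is optimal. For $c<1$, in the regime of the abstract, every estimator fails with probability tending to one on some model with nearly equal class sizes. For such classes the threshold reads $M\sqrt{JK\log K/N}$. This is the value predicted in [12] for clustering, with $\sigma^2=M/4$, but it is proved here for exact counting and worst-case centres.

The results are information-theoretic. The procedure searches over sets of subjects and, unlike that of [15], takes exponential time.

Section 2 states the problem, and Section 3 constructs the statistic. Section 4 gives the algorithm and the threshold. Section 5 concludes, and the appendices contain the proofs.

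## 2. Model and problem

### 2.1. Latent class model

**Definition 1.** Fix $M\ge1$. The model has a label map $\ell:[N]\to[K]$ with nonempty classes $\mathcal C_k=\ell^{-1}(k)$, and a matrix $\Theta\in[0,M]^{J\times K}$. The responses are independent, with
$$R(i,j)\sim\mathrm{Binomial}\big(M,\Theta(j,\ell(i))/M\big).$$

Write $N_k=|\mathcal C_k|$, $N_{\min}=\min_kN_k$ and $\Delta=\min_{k\ne l}\|\Theta(\cdot,k)-\Theta(\cdot,l)\|$, with $\Delta=\infty$ if $K=1$. Limits are taken as $N\to\infty$ along arbitrary sequences of models, so all conclusions are uniform over the models allowed.

### 2.2. Problem statement

We test $H_0:K\le K_0$ against $H_1:K>K_0$ for $K_0=1,2,\dots$, and stop at the first acceptance. The best attainable probability of success is
$$\mathfrak s(n,d)=\sup_{\tilde K}\ \inf\big\{\mathbb P(\tilde K=K):\ N_{\min}\ge n,\ \Delta^2\ge d\big\}.$$
The supremum is over all estimators, possibly randomized. The infimum is over models with any number of classes.

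## 3. Test statistic

The statistic depends on a fixed $\epsilon\in(0,1/10]$, an integer $m$, and numbers $L$ and $u$.

**Assumption 1 (Class size).** $N_{\min}\ge(1+\epsilon)m$ and $m\ge\log^2N$.

**Assumption 2 (Tuning).** $L\ge\log(N/m)$, $L\to\infty$, $u\ge\sqrt{JL/m}$ and $u/L\to\infty$.

**Assumption 3 (Separation).** $\Delta^2\ge(1+3\epsilon)Mu$.

### 3.1. Debiased inner products

Put $\sigma^2=1/u$ and $X=2\sigma R/\sqrt M$. Write the rows as $X_i=\mu_{\ell(i)}+E_i$ with $\mathbb EE_i=0$, and call $\mu_1,\dots,\mu_K$ the *centres*. By Hoeffding's lemma, $\mathbb Ee^{\langle t,E_i\rangle}\le e^{\sigma^2\|t\|^2/2}$. The assumptions become
$$\sigma^2L\to0,\qquad\sigma^4J\le m/L,\qquad K\le N/m\le e^L,\qquad\|\mu_k-\mu_l\|^2\ge4+12\epsilon\quad(k\ne l).\tag{2}$$

In these units, a search over all sets of $m$ subjects can produce an average inner product of 2 from noise alone. A large simplex with squared edge length 4 has squared radius close to 2. This explains the constant. However, a few classes may lie much closer to the mean of their neighbours, and they need a second test.

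The construction uses an absolute constant $C_1\ge2$ and three constants depending only on $\epsilon$. They are chosen in this order: $x_*$ large, $\eta$ small, and $\tau$ a large integer. Set $W=\lceil10\tau/\epsilon\rceil$ and $\alpha=\eta^2/(4W)$.

Let $x_0=m$ and $x_{j+1}=x_j^{2/3}$, and let $j_*$ be the first index with $x_{j_*}\le x_*$. Put $t_j=x_j^{1/10}$ and $m_j=\lceil m/t_j\rceil$. For large $x_*$ we have $\sum_{j\le j_*}4/t_j\le\epsilon/8$. Independently assign each subject to a block: to $I_j$ with probability $4/t_j$ for $0\le j\le j_*$, to $I_{\rm anc}$ with probability $\epsilon/8$, and otherwise to $I_{\rm main}$.

In the spirit of [5], estimate $\|E_i\|^2$ by
$$\hat v_i=\min_{a\in I_0\setminus\{i\}}\ \max_{b\in I_0\setminus\{i,a\}}\langle X_i-X_a,X_i-X_b\rangle .$$
For $p\in\mathbb R^N$ write $X_p=\sum_ip_iX_i=\mu_p+E_p$, where $\mu_p=\sum_ip_i\mu_{\ell(i)}$. We identify a subject, or a set of subjects, with the uniform probability vector on it. Define
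$$[p,q]=\langle X_p,X_q\rangle-\sum_ip_iq_i\hat v_i,\qquad\hat d(p,q)=[p-q,p-q].$$
An *$r$-net* of a family of vectors is a maximal subfamily with pairwise $\hat d>r$. It is selected by a fixed rule that uses only the family and the values of $\hat d$ on it.

### 3.2. Localization

We first find rough approximations to the centres. Let $\mathcal L_0$ consist of all $m_0$-subsets of $I_0$. Given $\mathcal L_j$, define for each subject $i\notin I_0\cup\dots\cup I_j$
$$\rho_i(G)=\hat d(i,G)-\min_{G'\in\mathcal L_j}\hat d(i,G'),\qquad G\in\mathcal L_j.$$
For $j<j_*$, a *candidate* is an $m_{j+1}$-subset of $I_{j+1}$ contained in $\{i:\rho_i(G)\le2C_1x_j\}$ for some $G\in\mathcal L_j$. Let $\mathcal L_{j+1}$ be an $(x_{j+1}/2)$-net of the candidates.

For $G\in\mathcal L_{j_*}$ and $r=1,2,3$, put $B_r(G)=\{i:\rho_i(G)\le5^rC_1x_*\}$. Let $\mathcal H_G$ be the set of probability vectors on $B_3(G)\cap I_{\rm anc}$ with entries at most $1/(\tau m)$.

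If $\mathcal H_G$ is empty, call $B_1(G)\cap I_{\rm main}$ a *thin pool*. Otherwise let $\mathcal N_G$ be an $\eta^6$-net of $\mathcal H_G$, and call its members *anchors*. For $\pi\in\mathcal N_G$, put $\phi_i=\max_{h\in\mathcal N_G}[i-\pi,h-\pi]$ and
$$P=\{i\in B_1(G)\cap I_{\rm main}:\phi_i\le\eta^2/8\},\qquad P^+=\{i\in B_2(G)\cap I_{\rm main}:\phi_i\le\eta^2/2\}.$$
We call $(\pi,P,P^+)$ a *cell*. Below, constants in $O(\cdot)$ may depend on $\epsilon$ and $x_*$, but not on $\eta$ or $\tau$.

**Lemma 1 (Localization).** Let Assumptions 1 and 2 hold. With probability tending to one there are $e^{o(mL)}$ cells. Moreover, one can declare $o(m)$ subjects *exceptional*, and the others *regular*, so that the following hold.

(a) For $G\in\mathcal L_{j_*}$ and $i\in B_3(G)$, the quantity $\|\mu_{\ell(i)}-\mu_G\|^2$ is $O(1)$ if $i$ is regular. Its sum over the exceptional $i\in B_3(G)$ is $o(m)$.

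(b) Each cell has sets of classes $\mathcal K\subset\mathcal K^+$ such that, for regular $i\in I_{\rm main}$,
$$i\in P\ \Rightarrow\ \ell(i)\in\mathcal K\ \Rightarrow\ i\in P^+\ \Rightarrow\ \ell(i)\in\mathcal K^+ .$$

(c) If $w$ is a probability vector on $\mathcal K^+$ with $w_k\le N_k/(Wm)$ for all $k$, then $\|\sum_kw_k\mu_k-\mu_\pi\|\le\eta$.

(d) The classes of the regular members of a thin pool have total size less than $Wm$.

(e) For each $k$, the regular members of $\mathcal C_k\cap I_{\rm main}$ all lie in one thin pool, or all lie in the set $P$ of one cell.

Property (c) is the purpose of the construction: within a cell, every mixture of many classes has its mean near the anchor.

### 3.3. Certificates and the test statistic

A set $S\subset I_{\rm main}$ is *homogeneous* if $|S|=m$ and $\hat d(A,B)\le1$ for all $A,B\subset S$ of size at least $\alpha m$. Its *level* in a cell is
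$$y(S)=\min\{[A-\pi,S-\pi]:A\subset S,\ |A|\ge\alpha m\}.$$
A homogeneous set $S\subset P^+$ is *high* if $y(S)\ge2+\epsilon$.

For $S\subset I_{\rm main}$, let $\mathcal F(S)$ be a 1-net of the high subsets of $P^+\setminus S$. **This family does not depend on the responses of the subjects in $S$.** A homogeneous set $S\subset P$ is *unexplained* if both of the following hold.

- **(U1)** At most $W$ sets $F\in\mathcal F(S)$ have $\hat d(F,\pi)<4-y(S)$.
- **(U2)** All but at most $\alpha m$ subjects $i\in S$ satisfy $[i-\pi,F-\pi]\le\frac12\big(y(S)+\hat d(F,\pi)-1\big)$ for every $F\in\mathcal F(S)$.

An anchor $\pi$ is *central* if its cell has an unexplained set $S$ with $\hat d(S,\pi)\le0.01$. A cell is *blocked* if its anchor $\pi$ has $\hat d(\pi,\pi')\le0.01$ for some central anchor $\pi'$.

The accepted family $\mathcal A$ consists of the homogeneous subsets of thin pools, the high sets, the central anchors, and the unexplained sets of unblocked cells.

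**Lemma 2 (Accepted family).** Under Assumptions 1–3, the following hold with probability tending to one. For each $p\in\mathcal A$, $\mu_p$ is within distance $0.11$ of a centre. Each centre is within distance $0.11$ of some such $\mu_p$. Uniformly over $p,q\in\mathcal A$,
$$\hat d(p,q)=(1+o(1))\|\mu_p-\mu_q\|^2+O(\sqrt\eta).$$

The test statistic is
$$T_{K_0}=\max_{p_0,\dots,p_{K_0}\in\mathcal A}\ \min_{a\ne b}\hat d(p_a,p_b),$$
where repetitions are allowed, and $T_{K_0}=0$ if $\mathcal A$ is empty.

**Theorem 1 (Null behavior).** Under Assumptions 1–3, $\mathbb P(T_{K_0}<0.1\text{ for all }K_0\ge K)\to1$.

**Theorem 2 (Alternative behavior).** Under Assumptions 1–3, $\mathbb P(T_{K_0}>3\text{ for all }1\le K_0<K)\to1$.

## 4. Algorithm and optimality

### 4.1. Sequential estimation

**Algorithm 1.** Given $R$ and $(\epsilon,m,L,u)$, construct $\mathcal A$. Evaluate $T_1,T_2,\dots$ and return the first index $\hat K$ with $T_{\hat K}<1$.

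**Theorem 3 (Consistency).** Under Assumptions 1–3, $\mathbb P(\hat K=K)\to1$.

In particular, let $c>1$, $n\ge2\log^2N$ and $\omega\to\infty$. The tuning parameters can be chosen from $(N,J,n,c,\omega)$ so that $\mathbb P(\hat K=K)\to1$ uniformly over all models that satisfy $N_{\min}\ge n$ and (1).

**Remark 1 (Comparison with [15]).** Suppose the assumptions of [15, Theorem 3] hold and $J\to\infty$. The latter is needed there for exact recovery when $K\ge2$, since otherwise subjects of different classes give identical answers with probability bounded below. Take
$$m=\lceil\max(\sqrt N,Ne^{-\sqrt J})\rceil,\qquad L=\sqrt J,\qquad u=J^{3/4}.$$
Then $N_{\min}\gtrsim N/K\gg m$ and $\Delta^2\asymp J\gg u$, so Assumptions 1–3 hold. Thus Theorem 3 covers that setting with tuning that depends only on $N$ and $J$.

### 4.2. The sharp threshold

Consider the regime
$$N/n\to\infty,\qquad n/\log^2N\to\infty,\qquad J/\big(n\log^2(N/n)\big)\to\infty.\tag{3}$$
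The last condition follows from the first whenever $J\gtrsim N$.

**Theorem 4 (Sharp threshold).** Under (3), for every fixed $c>0$,
$$\mathfrak s\Big(n,\ cM\sqrt{J\log(N/n)/n}\Big)\longrightarrow\begin{cases}1,&c>1,\\0,&c<1.\end{cases}$$
For any fixed $\epsilon'>0$, the second limit still holds if the models are restricted to have class sizes in $[n,(1+\epsilon')n]$ and $|\Theta(j,k)/M-1/2|\le\epsilon'$.

The lower bound compares models with different numbers of classes to one another. We show that their likelihoods are close to a polynomial in $K$ of degree $o(K)$. This combines the conditional second moment method (see [3]) with an idea from the polynomial method for the collision problem [1, 18].

## 5. Conclusion

In the regime (3), the number of latent classes can be estimated consistently above $\Delta^2=M\sqrt{J\log(N/n)/n}$ and cannot be below it. Outside (3), condition (1) remains sufficient, but we do not claim that it is sharp. The procedure needs the lower bound $n$ on the class sizes, and we leave open whether the same constant can be attained without it. We also give no efficient algorithm. The low-degree bounds for clustering in [7] suggest that a larger separation may be needed in polynomial time.

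## Appendix A. Technical proofs

### A.1. Preliminary bounds

Unless a probability is stated, the probabilistic claims in A.1–A.3 hold with probability tending to one. By Chernoff's bound, each class $k$ has at least $2m_j$ members in every $I_j$, at least $\epsilon N_k/9$ in $I_{\rm anc}$, and at least $(1+\epsilon/2)m$ in $I_{\rm main}$. We condition on such an assignment.

For distinct $i,a,b$, both $\langle X_i-X_a,X_i-X_b\rangle$ and $\|E_i\|^2$ are sums of $J$ independent terms bounded by $4M\sigma^2$. By Hoeffding's inequality, all of them are within $C_M\sigma^2\sqrt{J\log N}=o(m^{3/4})$ of their means. The first has mean $\mathbb E\|E_i\|^2$ whenever $a$ or $b$ is in the class of $i$. Hence
$$\max_i\big|\hat v_i-\|E_i\|^2\big|=o(m^{3/4}),\qquad\max_i\sigma^2\|E_i\|^2\le(1+o(1))m/L .$$

Put $\xi(p,q)=\sum_{i\ne i'}p_iq_{i'}\langle E_i,E_{i'}\rangle$. Then
$$[p,q]=\langle\mu_p,\mu_q\rangle+\langle\mu_p,E_q\rangle+\langle E_p,\mu_q\rangle+\xi(p,q)+o(m^{3/4})\sum_i|p_iq_i|,\tag{4}$$
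$$\sigma^2\|E_p\|^2\le(1+o(1))\,m\|p\|^2/L+\sigma^2|\xi(p,p)|.\tag{5}$$
For fixed $p,q$, Lemma 3 applies to $\xi(p,q)$ with $V\le2(m/L)\|p\|^2\|q\|^2$. So, with probability at least $1-2e^{-z}$,
$$|\xi(p,q)|\le2\|p\|\|q\|\big(\sqrt{mz/L}+\sigma^2z\big).\tag{6}$$
We repeatedly use that there are at most $(eN/r)^r$ sets of at most $r\le N$ subjects.

### A.2. Proof of Lemma 1

**Part 1: the lists.** Constants in this part are absolute. We show by induction that $|\mathcal L_j|\le e^{x_jL}$ and that each centre is within $\sqrt{x_j}$ of $\mu_G$ for some $G\in\mathcal L_j$. For $j=0$ this follows from the count above and the presence of $m_0$ members of each class in $I_0$.

Write $x=x_j$ and $t=t_j$. Apply (4)–(6) with $z=10mL$, and the sub-Gaussian tail bound to the linear terms. For all $j$, all $k$ and all $m_j$-sets $G,G'\subset I_j$, writing $D=\|\mu_k-\mu_G\|$ and $D'=\|\mu_G-\mu_{G'}\|$, we get
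$$\begin{gathered}\|\mu_k-X_G\|^2-m_j^{-2}\sum_{a\in G}\hat v_a=D^2+O(t+tD),\\ \hat d(G,G')=D'^2+O(t+tD'),\qquad\sigma^2\|E_G\|^2=O(t/L).\end{gathered}\tag{7}$$

Assume the claim for $j$, and condition on the rows in $I_0,\dots,I_j$. Let $i$ be any other subject, of class $k$, and choose $G^*\in\mathcal L_j$ with $\|\mu_k-\mu_{G^*}\|^2\le x$. By (7),
$$\hat d(i,G)-\hat d(i,G^*)=D^2+O(x+tD)-2\langle E_i,X_G-X_{G^*}\rangle .$$
The last term is sub-Gaussian with variance proxy $O((D^2+x)/L)$.

Let $z\ge C_1x$ with $C_1$ large. A union bound over $\mathcal L_j$ shows that, with probability at least $1-e^{-4zL/C_1}$, the left side is within $(D^2+z)/2$ of $D^2$ for every $G$. Its minimum over $G$ then lies in $[-z/2,0]$. Therefore the least $Z_i\ge0$ such that
$$\big|\rho_i(G)-\|\mu_k-\mu_G\|^2\big|\le\tfrac12\|\mu_k-\mu_G\|^2+Z_i\quad\text{for all }G\in\mathcal L_j\tag{8}$$
satisfies $\mathbb P(Z_i>z)\le e^{-4zL/C_1}$. Since $N\le me^L$, Markov's inequality gives
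$$\sum_iZ_i\,\mathbf 1\{Z_i>C_1x\}\le me^{-xL}\tag{9}$$
with probability at least $1-e^{-xL}$. These failure probabilities sum to $o(1)$ over $j$.

Let $j<j_*$. By (8) and (9), the centres of the members of any candidate have mean squared distance $O(x)$ from some $\mu_G$. By Lemma 4, the mean of the candidate is within squared distance $O(x^{1/3})$ of an average of $\lfloor x_{j+1}\rfloor$ centres. There are at most $e^{x_{j+1}L}$ such averages. By (7), two candidates near the same average have $\hat d=O(x^{1/3})<x_{j+1}/2$, because $x>x_*$. This bounds $|\mathcal L_{j+1}|$.

Also by (8) and (9), each class contains a candidate. Maximality of the net and (7) then put each centre within $\sqrt{x_{j+1}}$ of the mean of a member of $\mathcal L_{j+1}$. This completes the induction.

**Part 2: the sets $B_r(G)$.** Now take $j=j_*$ and $z_0=C_1x_*$. Declare $i$ exceptional if $Z_i>z_0$. Then (8) and (9) give (a). With $\mathcal K_r=\{k:\|\mu_k-\mu_G\|^2\le3\cdot5^rz_0\}$, they also give, for regular $i$,
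$$i\in B_r(G)\ \Rightarrow\ \ell(i)\in\mathcal K_r\ \Rightarrow\ i\in B_{r+1}(G)\qquad(r=1,2).$$
Each class in $\mathcal K_2$ thus has at least $\epsilon N_k/10$ members in $B_3(G)\cap I_{\rm anc}$. If $\mathcal H_G$ is empty, that set has fewer than $\tau m$ members. This proves (d).

Call a probability vector *local* if it is supported on some $B_3(G)$ and has entries at most $1/(\alpha m)$. Since $\sigma^2L\to0$, a union bound gives $|\langle\mu_k-\mu_l,E_A\rangle|=o(1)\|\mu_k-\mu_l\|$ for all $k,l$ and all sets $A$ of size $\lfloor\alpha m\rfloor$. By convexity this extends from $A$ to local vectors. Together with (a) and (4), it gives, for local $p,q,p',q'$,
$$[p-q,p'-q']=\langle\mu_p-\mu_q,\mu_{p'}-\mu_{q'}\rangle+\xi(p-q,p'-q')+o\big(1+\|\mu_p-\mu_q\|+\|\mu_{p'}-\mu_{q'}\|\big).\tag{10}$$
Similarly, let $p$ and $\pi$ be local for the same $G$, and let $i$ lie outside their supports and in a class $k\in\mathcal K_2$. Then
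$$[i-\pi,p-\pi]=\langle\mu_k-\mu_\pi,\mu_p-\mu_\pi\rangle+\langle E_i,X_p-X_\pi\rangle-\xi(\pi,p-\pi)+o(1).\tag{11}$$

**Part 3: the anchors.** Apply (6) with $z=3\tau mL$ to all pairs of $\tau m$-sets. By bilinearity and (5), all probability vectors $p,q$ on $I_{\rm anc}$ with entries at most $1/(\tau m)$ satisfy
$$|\xi(p,q)|\le4/\sqrt\tau,\qquad\sigma^2\|E_p\|^2\le(1+o(1))/(\tau L).\tag{12}$$
For large $\tau$, the value $\hat d(p,q)$ is therefore within $\eta^6/2$ of $\|\mu_p-\mu_q\|^2$ on $\mathcal H_G$. So the anchor means cover $\{\mu_p:p\in\mathcal H_G\}$ within distance $2\eta^3$. By (a) and Lemma 4, $|\mathcal N_G|\le\exp(O(\eta^{-6})L)$. This bounds the number of cells.

Also declare $i\in I_{\rm main}$ exceptional if $|\langle E_i,X_h-X_\pi\rangle|>\eta^3$ for some $G$ and some $h,\pi\in\mathcal N_G$. Given the other blocks, each of these variables has variance proxy at most $5/(\tau L)$. The bound on their number does not involve $\tau$. So, for large $\tau$, the event has probability at most $e^{-2L}$. This adds $o(m)$ exceptional subjects and preserves (a).

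**Part 4: the cells.** Put $\Phi_k=\max_{h\in\mathcal N_G}\langle\mu_k-\mu_\pi,\mu_h-\mu_\pi\rangle$. By (11) and (12), $|\phi_i-\Phi_{\ell(i)}|\le2\eta^3$ for regular $i\in I_{\rm main}$ with $\ell(i)\in\mathcal K_2$. Thus (b) holds with
$$\mathcal K=\{k\in\mathcal K_1:\Phi_k\le\eta^2/4\},\qquad\mathcal K^+=\{k\in\mathcal K_2:\Phi_k\le3\eta^2/4\}.$$

For (c), spread each weight $w_k$ evenly over $\mathcal C_k\cap B_3(G)\cap I_{\rm anc}$. This gives $p\in\mathcal H_G$ with $\mu_p=\sum_kw_k\mu_k$. Some anchor mean is within $2\eta^3$ of $\mu_p$, so
$$\|\mu_p-\mu_\pi\|^2=\sum_kw_k\langle\mu_k-\mu_\pi,\mu_p-\mu_\pi\rangle\le\tfrac34\eta^2+O(\eta^3)\le\eta^2.$$

For (e), take $G$ with $\|\mu_k-\mu_G\|^2\le x_*$. By (8), the regular members of $\mathcal C_k\cap I_{\rm main}$ lie in $B_1(G)$. If $\mathcal H_G$ is empty we are done. Otherwise let $\mu^*$ be the projection of $\mu_k$ onto the compact convex set $\{\mu_p:p\in\mathcal H_G\}$. Choose an anchor $\pi$ with $\|\mu_\pi-\mu^*\|\le2\eta^3$. Since $\langle\mu_k-\mu^*,\mu_h-\mu^*\rangle\le0$ for all $h\in\mathcal H_G$, we get $\Phi_k=O(\eta^3)$. Hence these members lie in $P$. ∎

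### A.3. Proof of Lemma 2

Call a class *small* if $N_k\le Wm$, and *large* otherwise. Let $\tilde{\mathcal C}_k$ consist of the first $Wm$ members of $\mathcal C_k\cap I_{\rm main}$, or of all of them if there are fewer.

An $m$-set is *nearly pure* if all but at most $2\eta m$ of its members belong to one small class. A pair $D\subset S\subset I_{\rm main}$ is *admissible* if $|S|=m$, $|D|\ge\eta m/2$, and all but at most $\eta^2m$ members of $S\setminus D$ belong to one small class.

A subset of some $\tilde{\mathcal C}_k$ can be chosen in at most $K2^{Wm}=e^{o(mL)}$ ways. Hence there are at most $e^{3\eta mL}$ nearly pure sets, and at most $e^{(1+3\eta)dL}$ admissible pairs with $|D|=d$.

**Part 1: noise bounds.** The following hold simultaneously for all anchors $\pi$ and all subsets of $I_{\rm main}$ of size between $\alpha m$ and $m$.

- **(N1)** $\xi(A,\pi)=O(\tau^{-1/2})$, which is $O(\eta)$.
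- **(N2)** $\xi(A,B)=o(1)$ if $A\subset\tilde{\mathcal C}_k$ and $B\subset\tilde{\mathcal C}_l$ for some $k,l$.
- **(N3)** $\xi(S,S')=O(\sqrt\eta)$ if $S$ and $S'$ are nearly pure.
- **(N4)** $\xi(D,S)\le2+O(\eta)$ if $(D,S)$ is admissible.

For (N1), condition on the rows outside $I_{\rm main}$, which determine the anchors. By (12), $\langle E_A,E_\pi\rangle$ has variance proxy at most $2/(\tau L|A|)$. There are at most $e^{2rL}$ pairs $(A,\pi)$ with $|A|=r$, so a union bound applies. The other three bounds follow from (6) and the counts above. For (N4), take $z=(1+4\eta)|D|L$.

Two further bounds use the independence of $\mathcal F(S)$ from the rows in $S$. Call $F\in\mathcal F(S)$ *short* if $\sigma^2\|X_F-X_\pi\|^2\le1.01/L$. For $i\in S$, set $b_i=X_F-X_\pi$, where $F$ is the first short member of $\mathcal F(S)$ having a majority in class $\ell(i)$. Set $b_i=0$ if there is none. In every cell:

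- **(N5)** $\xi(D,S)-|D|^{-1}\sum_{i\in D}\langle E_i,b_i\rangle\le2.46$ for all admissible $(D,S)$.
- **(N6)** Let $S\subset\tilde{\mathcal C}_k$ be an $m$-set such that $\mathcal F(S)$ has at most $K$ members, all short. Then at most $\alpha m$ subjects $i\in S$ have $\max_{F\in\mathcal F(S)}\langle E_i,X_F-X_\pi\rangle>3/2$.

To prove these, fix $S$ and condition on all other rows. For (N5), Lemma 3 applies with $V\le3.01/(|D|L)$. With $z=(1+4\eta)|D|L$, it gives the bound $\sqrt{6.02(1+4\eta)}+o(1)<2.46$. A union bound over admissible pairs and cells proves (N5).

For (N6), the subjects exceed $3/2$ independently, each with probability at most $Ke^{-2.25L/2.02}\le e^{-L/10}$. The failure probability for one $S$ is thus at most $2^me^{-\alpha mL/10}$. There are only $e^{o(mL)}$ choices of the cell and of $S$.

The rest of the proof is deterministic. In a given cell, write $r_k=\|\mu_k-\mu_\pi\|$. We record three consequences of (2), (5), (10), (12), (N1)–(N3) and Lemma 1(a).

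1. A homogeneous set in a thin pool or in $P^+$ contains $\alpha m$ or more members of at most one small class. Two such pieces would have $\hat d\ge4-o(1)$.
2. An $m$-set $S$ of regular members of $\tilde{\mathcal C}_k$ that lies in a thin pool or in $P^+$ is homogeneous. In the second case, both $y(S)$ and $\hat d(S,\pi)$ equal $r_k^2+O(\eta)$.
3. A nearly pure set $F$ of class $l$ that lies in a thin pool or in $P^+$ has $\|\mu_F-\mu_l\|=O(\eta)$. In the second case, $\hat d(F,\pi)=r_l^2+O(\sqrt\eta)$ and $F$ is short.

**Part 2: thin pools and high sets.** By fact 1 and Lemma 1(d), a homogeneous subset of a thin pool has at most $W\alpha m+o(m)$ members outside one small class. It is therefore nearly pure.

Now let $S\subset P^+$ be homogeneous. Let $D_0$ consist of its regular members whose class is large or has fewer than $\alpha m$ members in $S$. If $|D_0|<\eta m$, then $S$ is nearly pure by fact 1.

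For any $D\subset D_0$ with $|D|\ge\eta m/2$, the class proportions in $D$ satisfy the hypothesis of Lemma 1(c). Hence $\|\mu_D-\mu_\pi\|\le\eta$, and (10), (12) and (N1) give
$$y(S)\le[D-\pi,S-\pi]=\xi(D,S)+O(\eta).\tag{13}$$
If $|D_0|\ge\eta m$, the pair $(D_0,S)$ is admissible, and (N4) gives $y(S)<2+\epsilon$. So **every high set is nearly pure**.

It follows that, for every $S$, the members of $\mathcal F(S)$ are short and belong to distinct small classes of $\mathcal K^+$.

Moreover, $\mathcal F(S)$ represents every class $l\in\mathcal K$ with $r_l^2\ge2+2\epsilon$ and $|S\cap\mathcal C_l|<\alpha m$. Indeed, $\tilde{\mathcal C}_l\setminus S$ has at least $m$ regular members. Any $m$ of them form a high set, by Lemma 1(b) and fact 2. Some member of the net is within $\hat d\le1$ of this set, and so belongs to the same class.

**Part 3: if $\mathcal K^+$ has no large class, every unexplained set is nearly pure.** Suppose that $S$ is unexplained and $|D_0|\ge\eta m$.

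If $q$ classes have $r_l^2<2+2\epsilon$, summing their pairwise squared distances gives $q(q-1)(4+12\epsilon)\le2q^2(2+2\epsilon)$. Hence $q\le1/\epsilon$. This is Rankin's argument [16].

Remove from $D_0$ the members of these classes, the members of the at most $W$ classes whose representatives are counted in (U1), and the subjects that fail the inequality in (U2). At most $(2W+1)\alpha m\le\frac34\eta^2m$ subjects are removed. So the remaining set $D$ forms an admissible pair with $S$.

By Part 2, the class of each $i\in D$ has a representative $F\in\mathcal F(S)$, and $\hat d(F,\pi)\ge4-y(S)$. By (11) and fact 3,
$$[i-\pi,F-\pi]=\hat d(F,\pi)+\langle E_i,b_i\rangle+O(\sqrt\eta).$$
Thus (U2) gives
$$\langle E_i,b_i\rangle\le\tfrac12\big(y(S)-\hat d(F,\pi)-1\big)+O(\sqrt\eta)\le y(S)-\tfrac52+O(\sqrt\eta).$$
Together with (13), this makes the left side of (N5) at least $2.5-O(\sqrt\eta)$, a contradiction.

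**Part 4: true classes are certified.** Suppose the regular members of $\mathcal C_k\cap I_{\rm main}$ lie in $P$, and that no high set of this cell belongs to class $k$. Let $S$ consist of $m$ regular members of $\tilde{\mathcal C}_k$. We show that $S$ is unexplained.

If $F\in\mathcal F(S)$ belongs to class $l$, then $l\ne k$. By (2) and facts 2 and 3,
$$\langle\mu_k-\mu_\pi,\mu_l-\mu_\pi\rangle\le\tfrac12(r_k^2+r_l^2-4)-6\epsilon\le\tfrac12\big(y(S)+\hat d(F,\pi)-4\big)-5\epsilon.\tag{14}$$
If (U1) failed, more than $W$ classes would have inner product at most $-5\epsilon$ in (14). By Lemma 1(c), the average of these inner products is $O(\eta)$, a contradiction.

By (11) and (14), a subject that fails the inequality in (U2) has $\langle E_i,X_F-X_\pi\rangle>3/2$ for some $F$. So (U2) follows from (N6).

**Part 5: conclusion.** If $\mathcal K^+$ contains a large class $k$, then $r_k\le\eta$ by Lemma 1(c). In every other cell, Part 3 and fact 3 apply to unexplained sets. In both cases, the mean of a central anchor is within $0.11$ of a centre.

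By Lemma 1(d) and (e), each large class has a cell of the kind considered in Part 4. By Part 4 and fact 2, the anchor of that cell is central. Consequently, every cell whose $\mathcal K^+$ contains a large class is blocked.

All accepted sets are therefore nearly pure, which gives the first assertion of the lemma. The formula for $\hat d$ follows from (10), (12), (N1) and (N3).

Finally, fix a class $k$ and apply Lemma 1(e). In a thin pool, fact 2 supplies an accepted set of class $k$. In an unblocked cell, either a high set or Part 4 supplies one.

In a blocked cell, $\mu_\pi$ is within $0.22$ of a centre $\mu_{k'}$ that is represented by a central anchor. If $k=k'$ we are done. Otherwise $r_k^2\ge1.78^2>3$, and fact 2 supplies a high set of class $k$. ∎

### A.4. Proofs of Theorems 1–3

Work on the event of Lemma 2. If $K_0\ge K$, then among any $K_0+1$ members of $\mathcal A$, two are near the same centre. Hence $T_{K_0}\le0.22^2+O(\sqrt\eta)<0.1$.

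If $K_0<K$, choose members near $K_0+1$ distinct centres. This gives $T_{K_0}\ge1.78^2-O(\sqrt\eta)>3$. Theorems 1 and 2 follow, and so does $\hat K=K$.

For the second part of Theorem 3, choose $\epsilon$ with $(1+3\epsilon)\sqrt{1+2\epsilon}\le c$, and set
$$m=\lfloor n/(1+\epsilon)\rfloor,\qquad L=\log(N/m)+\omega^{1/3},\qquad u=\sqrt{JL/m}+\omega^{1/3}L.$$
Assumptions 1 and 2 hold. Moreover,
$$u\le\sqrt{(1+2\epsilon)J\log(N/n)/n}+O(\omega^{2/3})\big(\log(eN/n)+\sqrt{J/n}\big),$$
so (1) implies Assumption 3. ∎

### A.5. Proof of Theorem 4

Under (3), the second term of (1) is negligible if $\omega$ grows slowly enough. The case $c>1$ therefore follows from Theorem 3.

Let $c<1$. Notation is local to this proof, and $L=\log(N/n)$. Fix $c^2<\gamma_0<\gamma<\gamma_1<\gamma_2<1$, then a large even integer $s$, and then a small $\delta>0$. Constants $C$ and those in $O(\cdot)$ may depend on $M$, $s$ and the $\gamma$'s, but not on $\delta$.

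**Step 1: the priors.** Put $w_0=\lceil(1+1/s)n\rceil$, $w=(s+1)w_0$ and $H=\lfloor N/(2sw)\rfloor$, so that $H\asymp N/n$. For $\nu=0,\dots,H$, partition the subjects uniformly at random into groups of the following sizes:

- $(s+1)(H-\nu)$ groups of size $sw_0$;
- $s\nu$ groups of size $w$;
- further groups, with sizes in $[sw_0,w]$ that do not depend on $\nu$, holding the remaining $N-swH\ge N/2$ subjects.

Give each subject an independent uniform sublabel $a_i\in[s]$. This splits each group into $s$ classes, so the number of classes is $K_\nu=K_{\nu-1}-s$.

For each group and each item, independently draw a uniform vector $\zeta\in\{\pm1\}^s$ with sum zero. Its covariance matrix $\Sigma$ has diagonal entries 1 and off-diagonal entries $-1/(s-1)$. The class with sublabel $a$ gets success probability $(1+\theta\zeta_a)/2$, where
$$M^2\theta^4Jn=4\gamma_0L.$$
Let $\mathbb P_\nu$ be the resulting law of $R$.

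With probability $1-o(1)$, all class sizes lie in $[n,(1+3/s)n]$. By Hoeffding's inequality, with the same probability any two classes have different signs on at least $(1/2-o(1))J$ items. Then
$$\Delta^2\ge(1-o(1))M^2\theta^2J/2=(\sqrt{\gamma_0}-o(1))M\sqrt{JL/n}.$$
Also $\theta\to0$. It therefore suffices to prove, uniformly over estimators, that
$$\sum_{\nu=0}^H\mathbb P_\nu(\tilde K=K_\nu)=o(H).\tag{15}$$

Let $Q_0$ be the equal mixture of the two laws $\mathrm{Binomial}(M,(1\pm\theta)/2)$, and put $Q=Q_0^{\otimes NJ}$. The two laws have $Q_0$-densities
$$1\pm\tanh\big((2R-M)\operatorname{artanh}\theta\big)=1\pm\sqrt{b_0}\,x.$$
Here $b_0\sim M\theta^2$, and under $Q_0$ the variable $x$ is symmetric, bounded by $C$, and of variance one.

Define $b$ by $b^2Jn=4\gamma L$. Then $\varrho=\sqrt{b_0/b}$ tends to a constant less than one. By (3),
$$b^2n^2=o(1/L).\tag{16}$$
Let $\mathbb P^+_\nu$ be the same construction with entry densities $1\pm\sqrt b\,x$. Let $\mathsf T$ be the Markov kernel that independently keeps each entry with probability $\varrho$ and otherwise redraws it from $Q_0$. Then $\mathsf T\mathbb P_\nu^+=\mathbb P_\nu$.

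**Step 2: truncation within groups.** Work under $\mathbb P_\nu^+$. For a subset $A$ of a group, let $\Lambda_A$ be the $Q$-density of its rows given the sublabels. Call the group *good* if its classes have at most $(1+3/s)n$ members and
$$\Lambda_A\le e^{\gamma_1L|A|}\quad\text{for every subset $A$ with }|A|\ge\delta n.$$
We claim that a group is good with probability $1-o(1/N)$. The size condition follows from Chernoff's bound, so fix sublabels that satisfy it.

The density $\Lambda_A$ is a product over items of copies of
$$\lambda=\sum_{U\subset A}b^{|U|/2}\,\mathbb E\Big[\prod_{i\in U}\zeta_{a_i}\Big]\prod_{i\in U}x_i .$$
Terms of odd degree vanish, and the part of degree $k$ has $L^2(Q)$ norm at most $(bw)^{k/2}$. Bonami's lemma [14, Chapter 9] states that $\|f\|_4\le C^k\|f\|_2$ for multilinear polynomials of degree $k$ in independent, symmetric, bounded variables of variance one. It gives $\|\lambda-1\|_4=O(bn)$. Computing the part of degree two gives, for large $s$,
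$$\mathbb E_Q(\lambda-1)^2\le\tfrac12(1+6/s)b^2n|A|+O(b^4n^4).$$

For $0<t\le1$ and $z\ge-1$, we have $(1+z)^{1+t}\le1+(1+t)z+\frac{t(1+t)}2z^2+|z|^3$. Hence
$$\log\mathbb E^+\Lambda_A^t=J\log\mathbb E_Q\lambda^{1+t}\le t(1+t)(1+6/s)\gamma L|A|+o(nL).$$
Choose $s$ and $t$ so that $(1+t)(1+6/s)\gamma<\gamma_1$. Markov's inequality and a union bound over the at most $2^w$ subsets prove the claim.

Let $\tilde{\mathbb P}_\nu$ be obtained from $\mathbb P_\nu^+$ by conditioning each group, given the partition, on being good. Write $f_\nu$ for its $Q$-density. The total variation distance between $\tilde{\mathbb P}_\nu$ and $\mathbb P_\nu^+$ is $o(1)$. Steps 3 and 4 show that, uniformly in $\nu$,
$$\mathbb E_Qf_\nu^2\le e^{o(H)}.\tag{17}$$

**Step 3: integrating out the responses and signs.** Let $Z,Z'$ be independent copies of the partition with its sublabels. Let $\Lambda_Z$ be the density of $\mathbb P_\nu^+$ given $Z$, and let $\mathcal E_Z$ be the event that all groups of $Z$ are good. Then
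$$\mathbb E_Qf_\nu^2\le2\,\mathbb E_{Z,Z'}\Psi,\qquad\Psi=\mathbb E_Q[\Lambda_Z\mathbf 1_{\mathcal E_Z}\Lambda_{Z'}].$$

Call the intersection of a group $g$ of $Z$ with a group $g'$ of $Z'$ *large* if it has at least $\delta n$ members. Let $A_g$ be the union of the large intersections in $g$, and put $A=\bigcup_gA_g$.

Factor $\Lambda_Z$ into $\prod_g\Lambda_{A_g}$ and the conditional density of the other rows. On $\mathcal E_Z$, the first factor is at most $e^{\gamma_1L|A|}$. Use this bound, drop the indicator, and integrate out the rows outside $A$. This gives
$$\Psi\le e^{\gamma_1L|A|}\Big(\mathbb E\prod_{i\notin A}(1+b\,\zeta_{Z(i)}\zeta'_{Z'(i)})\Big)^J.\tag{18}$$
The expectation concerns one item. The signs $\zeta'$ are drawn from the prior, the responses in $A$ are drawn given $(Z',\zeta')$, and $\zeta$ is drawn from the posterior under $Z$ given those responses. Given $\zeta'$, the group vectors $\zeta_g$ are independent.

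We claim that the conditional probabilities of $\zeta_g$ differ from the prior ones by $O(b|A_g|)$. Let $\lambda_z$ be the density of the responses in $A_g$ given $\zeta_g=z$. Let $\lambda$ be its prior average, and $\lambda'$ the density given $(Z',\zeta')$. Each is within $O(\sqrt{b|A_g|})$ of 1 in $L^2(Q)$.

If $p_0(z)$ and $p(z)$ are the prior and posterior probabilities of $z$, the difference in question is
$$\mathbb E_Q\big[(\lambda'-\lambda)(p(z)-p_0(z))\big],\qquad\text{and}\qquad p(z)-p_0(z)=p(z)(1-\lambda)+p_0(z)(\lambda_z-1).$$
The Cauchy–Schwarz inequality proves the claim.

Put $\beta=\operatorname{artanh}b$, so that $1+by\le e^{-b^2/2+\beta y}$ for $y=\pm1$. Let $v_g\in\mathbb R^s$ have as its $a$-th entry the sum of $\zeta'_{Z'(i)}$ over the $i\in g\setminus A_g$ with $a_i=a$. Write $q_g=v_g^\top\Sigma v_g$. Since $|\beta\langle v_g,\zeta_g\rangle|\le\beta w$ and the prior is symmetric, Taylor expansion and the claim give
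$$\log\mathbb E\big[e^{\beta\langle v_g,\zeta_g\rangle}\mid\zeta'\big]\le\tfrac12\big(1+O(b^2n^2)\big)b^2q_g+Cb^2|A_g|\sqrt{q_g}.$$
Recall that $b^2J|A_g|=O(L)$. By Young's inequality and (16), the right side is at most
$$\frac{(\gamma_2-\gamma_1)L|A_g|}{2J}+c_gb^2q_g ,$$
where $c_g=\frac12+o(1/L)$ if $A_g$ is empty, and $c_g=C$ otherwise.

The sum $q=b^2\sum_gc_gq_g$ is a quadratic form $\zeta'^\top B\zeta'$. Take $B$ to be supported on the subspace of vectors with zero sum in each group. Then $B$ is positive semidefinite and $\operatorname{tr}B\le\mathbb Eq$. Also $\|B\|=O(b^2n^2)$, because the matrix that maps $\zeta'$ to $(v_g)_g$ has row and column sums at most $w$.

Apply Hoeffding's lemma to the diagonal blocks of $B$ and Lemma 3 to the rest, and combine them by the Cauchy–Schwarz inequality. Since $\|B\|_F^2\le\|B\|\operatorname{tr}B$, this gives
$$\log\mathbb Ee^q\le\mathbb Eq+C\|B\|_F^2\le(1+o(1/L))\,\mathbb Eq.$$

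For an intersection $U=g\cap g'$, put $\chi_U=\sum_{i\ne i'\in U}\Sigma_{a_ia_{i'}}\Sigma_{a_i'a_{i'}'}$. Then $\mathbb Eq_g=\sum_U(|U|+\chi_U)$, summed over the intersections in $g$ that are not large.

Insert these bounds in (18), and use $b^2J=4\gamma L/n$. In groups with $A_g$ empty, the terms $|U|$ cancel the factors $e^{-b^2/2}$, with total error $o(H)$ in the exponent. In each other group they contribute $O(L)=o(L|A_g|)$. Therefore
$$\log\Psi\le\gamma_2L|A|+o(H)+\frac Ln\sum_{U\text{ not large}}c_U\chi_U,\tag{19}$$
where $0\le c_U\le C$ and the $c_U$ do not depend on the sublabels.

**Step 4: integrating out the labels.** Put $r_0=\max\{n/L^3,\ 10/(1-\gamma_2)\}$. By (3), $L^2r_0/n\to0$.

If $r_0<|U|<\delta n$, use $\chi_U\le|U|^2$. The corresponding term in (19) is at most $C\delta L|U|$, which is at most $\gamma_2L|U|$ by the choice of $\delta$.

Next let $|U|\le r_0$. Given the partitions, the variables $\chi_U$ are independent. Let $\psi_1,\dots,\psi_s$ be unit vectors with Gram matrix $\Sigma$. Then $\chi_U=\sum_{i\ne i'}\langle y_i,y_{i'}\rangle$, where the $y_i=\psi_{a_i}\otimes\psi_{a_i'}$ are independent centred unit vectors. Lemma 3 gives
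$$\log\mathbb E\exp(Lc_U\chi_U/n)\le CL^2|U|^2/n^2.$$
The sum of these bounds is at most $CL^2Nr_0/n^2=o(H)$.

Hence $\mathbb E\Psi\le e^{o(H)}\mathbb Ee^{\gamma_2LY}$, where $Y$ counts the subjects in intersections of size greater than $r_0$.

Fix $Z'$. The probability that $y$ specified subjects fall in specified groups of $Z$ is at most $w^y/(N)_y\le(ew/N)^y$, where $(N)_y$ is the falling factorial. There are at most $e^{2L}$ pairs of groups. Summing over the possible contents of the intersections of size greater than $r_0$ gives
$$\mathbb Ee^{\gamma_2LY}\le\Big(1+\sum_{r>r_0}\binom wr\Big(\frac{ew}N\Big)^re^{\gamma_2Lr}\Big)^{e^{2L}}.$$
Each summand is at most $(CL^3e^{-(1-\gamma_2)L})^r\le e^{-(1-\gamma_2)Lr/2}$. So the sum is at most $2e^{-5L}$, and the right side is $1+o(1)$. This proves (17).

**Step 5: polynomial dependence on $\nu$.** Fix $d$ subjects. Record how the groups partition them, and tag each block with the size of its group. Given this record, the law of their rows under $\tilde{\mathbb P}_\nu$ does not depend on $\nu$, because the truncation was done separately in each group.

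Let $G_r(\nu)$ be the number of groups of size $r$, which is affine in $\nu$. A record with $j_r$ blocks tagged $r$ has probability
$$\frac1{(N)_d}\prod_r\big(G_r(\nu)\big)_{j_r}\prod_{\text{blocks }U}\big(\mathrm{tag}(U)\big)_{|U|}.$$
This is a polynomial in $\nu$ of degree at most $d$.

Consider the orthogonal (Efron–Stein) decomposition of $f_\nu$ over sets of entries [14, Chapter 8]. A component on $k$ entries is a linear function of their marginal density, and $\mathsf T$ multiplies it by $\varrho^k$. Let $g_\nu$ be the sum of the components of $\mathsf Tf_\nu$ on at most $d$ entries.

By the preceding paragraph, $g_\nu$ is a polynomial in $\nu$ of degree at most $d$. So $g_0,\dots,g_H$ span a space of dimension at most $d+1$. By (17), we can choose $d=o(H)$ so that, uniformly in $\nu$,
$$\Big\|g_\nu-\frac{d\mathbb P_\nu}{dQ}\Big\|_{L^1(Q)}\le\varrho^{\,d}\|f_\nu\|_{L^2(Q)}+o(1)=o(1).$$

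Given an estimator, let $\varphi_\nu(R)$ be the probability that it returns $K_\nu$ on data $R$. These functions are nonnegative and sum to at most one. The matrix $\Pi_{\nu\nu'}=\mathbb E_Q[g_\nu\varphi_{\nu'}]$ has rank at most $d+1$ and absolute row sums at most 2. So it has at most $d+1$ nonzero eigenvalues, each of modulus at most 2. Consequently,
$$\sum_\nu\mathbb P_\nu(\tilde K=K_\nu)\le\operatorname{tr}\Pi+o(H)\le2(d+1)+o(H)=o(H).$$
This is (15). Taking $s\ge3/\epsilon'$ gives the last assertion of the theorem. ∎

## Appendix B. Technical lemmas

Both lemmas are standard. The first is a form of the Hanson–Wright inequality, and the second is Maurey's argument [2].

**Lemma 3.** Let $Y$ be the concatenation of independent vectors $Y_i$ with $\mathbb Ee^{\langle t,Y_i\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t$. Let $B$ be symmetric with zero diagonal blocks. Put
$$Z=Y^\top BY+\langle b,Y\rangle,\qquad V=2\sigma^4\|B\|_F^2+\sigma^2\|b\|^2,\qquad\kappa=2\sigma^2\|B\|.$$
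Then $\log\mathbb Ee^{tZ}\le t^2V/(2(1-t\kappa))$ for $0\le t<1/\kappa$, and $\mathbb P(Z>\sqrt{2Vz}+\kappa z)\le e^{-z}$ for $z>0$.

*Proof.* The variable $Z$ is affine in each $Y_i$. So replacing the $Y_i$ one at a time by $N(0,\sigma^2I)$ vectors cannot decrease $\mathbb Ee^{tZ}$. In the Gaussian case,
$$\log\mathbb Ee^{tZ}=-\tfrac12\log\det(I-2t\sigma^2B)+\tfrac12t^2\sigma^2\,b^\top(I-2t\sigma^2B)^{-1}b.$$
Now use $\operatorname{tr}B=0$ and $-\log(1-x)-x\le x^2/(2(1-|x|))$ for $|x|<1$. The tail bound is the usual consequence of this moment bound [4, Section 2.4]. ∎

**Lemma 4.** Let $p$ be a probability vector with $\sum_ip_i\|\mu_{\ell(i)}-o\|^2\le v$ for some point $o$. For every integer $r\ge1$, some average of $r$ centres, with repetitions allowed, is within squared distance $v/r$ of $\mu_p$.

*Proof.* Draw $r$ subjects independently from $p$ and average their centres. The expected squared distance from $\mu_p$ is at most $v/r$. ∎
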